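\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}

\begin{document}

\title{Finite and Infinite Length of FISTA and Inertial Proximal Splitting on Finite-Dimensional Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the length $\sum_k\|x^k-x^{k-1}\|$ of the path traced by inertial proximal splitting on convex composite problems whose smooth part has an $L$-Lipschitz gradient. The standard analysis controls only the squares of the increments, unless a growth or Kurdyka--\L{}ojasiewicz condition is added. We prove that in $\R^n$ no such condition is needed. The length is finite if a minimizer exists, the stepsize is constant and at most $1/L$, and the inertia parameters $\alpha_k\in[0,1)$ are such that $1/(1-\alpha_k)$ increases by at most a fixed $c<1/3$ per iteration. This covers the Chambolle--Dossal variant of FISTA, $\alpha_k=(k-1)/(k+a)$ with $a>2$, with or without restarts. Its length is at most $C_n(a+1)/(a-2)$ times the initial distance to the solution set, where $C_n$ depends only on $n$. The order of this bound in $a$ is optimal.

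We then show that the threshold $1/3$ is sharp. If $\limsup_k k(1-\alpha_k)\le3$, as in the original FISTA and in Nesterov's method, the length is infinite for a Baire-generic member of a class of smooth, coercive, convex functions of one variable. We also obtain finite length in $\R^n$ for the general scheme of Johnstone and Moulin under their convergence conditions. For $\ell_1$-regularized problems with a minimizer, we bound the length of the Chambolle--Dossal variant in terms of the size and margin of the active set, independently of the ambient dimension.
\end{abstract}

\section{Introduction}
Our subject is the behavior of inertial methods for the problem
\begin{equation}\label{prob:1}
\underset{x\in\calH}{\text{minimize}}\ \ F(x)=f(x)+g(x).
\end{equation}
Here $\calH$ is a real Hilbert space, which is $\R^n$ in most of our results, $f$ and $g$ are closed, proper and convex, and $f$ has an $L$-Lipschitz gradient. We pay special attention to the sparse model
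\begin{equation}\label{prob:sparse}
\underset{x\in\calH}{\text{minimize}}\ \ f(x)+\rho\|x\|_1,
\end{equation}
where $\rho>0$ and $\calH$ is $\R^n$ or the sequence space $\ell_2$.

\subsection{Background}
Johnstone and Moulin \cite{JM} analyzed the \emph{General Inertial Proximal Splitting Algorithm} (GIPSA) for Prob.~(\ref{prob:1}). Starting from $x^0,x^1\in\calH$, it computes for $k\ge1$
\begin{align}
y^{k+1}&=x^k+\beta_k(x^k-x^{k-1}),\label{yup}\\
z^{k+1}&=x^k+\alpha_k(x^k-x^{k-1}),\label{zup}\\
x^{k+1}&=\prox_{\lambda_kg}\big(y^{k+1}-\lambda_k\nabla f(z^{k+1})\big).\label{xup}
\end{align}
The case $\alpha_k=\beta_k$ is \emph{Inertial Forward-Backward Splitting} (I-FBS), and $\alpha_k=\beta_k=0$ is forward-backward splitting (FBS). I-FBS contains Nesterov's method \cite{Nes}, FISTA \cite{BT}, and the variant $\alpha_k=(k-1)/(k+a)$, $a>2$, of Chambolle and Dossal \cite{CD}. As in \cite{JM}, we call the last one FISTA-CD.

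The convergence theory of these methods rests on sums of \emph{squared} increments. One has $\sum_k\|x^k-x^{k-1}\|^2<\infty$ under the conditions of \cite{JM}, and $\sum_kk\|x^k-x^{k-1}\|^2<\infty$ for FISTA-CD \cite{CD,ACPR}. Attouch and Cabot \cite{AC} extended the second estimate to general inertia sequences. In 2025 the iterates of the original method of Nesterov and of FISTA were also shown to converge \cite{JR,BFN}; see \cite{BM} for an exposition. These results leave open whether the \emph{length}
\[
\sum_{k\ge1}\|x^k-x^{k-1}\|
\]
is finite. For instance, all the estimates above allow increments of size $1/(k\log k)$. Finite length means that the total movement of the iterates is bounded, so it measures how much of the oscillation caused by inertia can accumulate.

There are two established routes to finite length. The first restricts the geometry of $F$ near its minimizers. The Kurdyka--\L{}ojasiewicz (KL) inequality gives finite length for descent methods \cite{ABS} and for methods with inertia bounded away from one \cite{iPiano}. H\"olderian or quadratic growth gives summable increments for FISTA-CD when $a$ is large enough \cite{ADLR}. However, a smooth convex function on $\R^2$ need not satisfy any KL inequality \cite{BDLM}, and the bounds obtained in this way depend on the objective.

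The second route uses convexity alone. A sequence is \emph{self-contracted} \cite{DLS} if
\begin{equation}\label{sc}
\|x^j-x^l\|\le\|x^i-x^l\|\qquad\text{whenever } i\le j\le l.
\end{equation}
Bounded self-contracted sequences in $\R^n$ have finite length, by a mean width argument of Manselli and Pucci \cite{MP,DDDL}. This applies to the proximal point method \cite{DDDL}, and to gradient descent and FBS with stepsize at most $1/L$ \cite{GBR,BD}. Inertial methods overshoot and turn back, so they violate (\ref{sc}). Indeed Ryu \cite{Ryu} constructed a differentiable convex function on $\R^2$ for which the continuous model $\ddot X+(3/t)\dot X+\nabla f(X)=0$ of Nesterov's method \cite{SBC} has a trajectory of infinite length.

\subsection{Contributions}
We show that acceleration is compatible with finite length on every convex problem in $\R^n$ that has a minimizer, and we locate the threshold at which this stops being true. To our knowledge, finite length under convexity alone was not known for FISTA-CD for any value of $a$. The relevant quantity is the growth of the \emph{memory}
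\[
\tau_k\triangleq\frac1{1-\alpha_k}.
\]

\subsubsection{Global Analysis}
Theorem \ref{thm:main} treats I-FBS in $\R^n$ with a constant stepsize $\lambda\le1/L$ and $\tau_{k+1}\le\tau_k+c$, where $c<1/3$. If the first step carries no inertia, then at every iteration the distance travelled is at most $C_n/(1-3c)$ times the distance from the starting point. The constant does not depend on $f$, $g$, $L$ or $\lambda$. The memory may drop at any time and by any amount, so the theorem covers FISTA-CD under any rule for restarting its iteration counter. A limit argument gives the corresponding result for the continuous model with damping $r/t$, $r>3$.

The proof compares each iterate with the \emph{later iterates}, whereas the usual analysis compares it with a minimizer. We attach to iteration $i$ a scale $\sigma_i$, which measures both the current momentum and the slope of $F$ below the current energy level. We show that (\ref{sc}) holds up to the additive error $6\sigma_i$. These errors are at least as large as the steps, so they cannot be treated as a small perturbation. Instead we show that the scale cannot persist for long unless the iterates travel a large multiple of it. Every such journey reduces the mean width of the remaining trajectory.

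\subsubsection{Sharpness}
Theorem \ref{thm:sharp} shows that the length can be infinite as soon as $\limsup_kk(1-\alpha_k)\le3$. This happens for a generic function in a class of smooth convex functions of one variable. Unlike the example in \cite{Ryu}, the result concerns the algorithms themselves, including the original FISTA. When $\tau_{k+1}-\tau_k$ has a limit, the two theorems give a necessary and sufficient condition (Cor.~\ref{cor:iff}).

\subsubsection{Bounded Inertia and Local Analysis}
The same geometric argument upgrades the square summability in \cite[Thm.~1]{JM} to summability, provided that $\calH=\R^n$ and a minimizer exists (Thm.~\ref{thm:gipsa}). For Prob.~(\ref{prob:sparse}) we combine it with active manifold identification. The ambient dimension is then replaced by the size of the active set, without strict complementarity or uniqueness of the solution (Thm.~\ref{thm:l1}).

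\medskip
Several ingredients come from earlier work. The energy and the second-order inequality for squared distances go back to \cite{Alv} and are used in \cite{CD,JM}. The multipliers $t_k$ in Lemma \ref{lem:lyap} are finite-horizon versions of those in \cite{AC}, where the value $1/3$ for the limit of $\tau_{k+1}-\tau_k$ appears in the study of rates and weak convergence. The mean width step follows \cite{MP,DDDL}, in the form for almost acute angles used in \cite{DDD}. The slow decay of the continuous model on $|x|$, which drives our lower bound, was studied in \cite{AAD}.

Section \ref{sec:prelim} collects notation and standard inequalities. Section \ref{sec:main} states the results, and Sections \ref{sec:geo} through \ref{sec:l1} contain the proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\Gamma_0(\calH)$ for the closed, proper, convex functions on $\calH$, and $\prox_g(y)$ for the minimizer of $g+\frac12\|\cdot-y\|^2$. The infimum of $F$ is $F^*$, the possibly empty set of its minimizers is $X^*$, and $d(x,X^*)$ is the distance from $x$ to that set. We put $\Delta_k\triangleq x^k-x^{k-1}$ and $[u]_+\triangleq\max(u,0)$. Throughout,
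\[
C_n\triangleq(C_0n)^{n/2},
\]
where $C_0$ is a sufficiently large absolute constant. We do not claim that this dependence on $n$ is optimal.

\subsection{Assumptions and Parameter Choices}
\begin{assump}\label{as:prob}
We have $f,g\in\Gamma_0(\calH)$, and $f$ is differentiable on $\calH$ with an $L$-Lipschitz gradient, $L>0$.
\end{assump}

\begin{assump}\label{as:par}
There are $\lambda\in(0,1/L]$ and $c\in[0,1/3)$ such that, for all $k\ge1$,
\[
\lambda_k=\lambda,\qquad\alpha_k=\beta_k\in[0,1),\qquad\tau_{k+1}\le\tau_k+c.
\]
\end{assump}

Constant or nonincreasing inertia satisfies Assumption \ref{as:par} with $c=0$. FISTA-CD is the choice
\begin{equation}\label{cd}
x^0=x^1,\qquad\lambda_k=\lambda\in(0,1/L],\qquad\alpha_k=\beta_k=\frac{k-1}{k+a},\qquad a>2.
\end{equation}
Here $\tau_k=(k+a)/(a+1)$, so we may take $c=1/(a+1)$, and $1-3c=(a-2)/(a+1)$. Restarting the counter in (\ref{cd}) resets $\tau_k$ to $1$. The same $c$ therefore works under any restart rule, for example those of \cite{OC} and the scheme FISTA-CD-RE of \cite{JM}. Trial points that such a rule rejects are not counted as iterates. Our upper bounds are proved along a single trajectory, so the parameters may depend on the iterates.

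\subsection{Properties of the Proximal Step}
By (\ref{xup}), the vector $(y^{k+1}-x^{k+1})/\lambda_k-\nabla f(z^{k+1})$ belongs to $\partial g(x^{k+1})$. Combine the subgradient inequality for $g$ with the gradient inequality and the descent lemma for $f$ at $z^{k+1}$. This gives the familiar estimate, valid for all $p\in\dom F$ and $k\ge1$:
\begin{align}
\lambda_k\big(F(x^{k+1})-F(p)\big)\le{}&\tfrac12\|y^{k+1}-p\|^2-\tfrac12\|x^{k+1}-p\|^2\nonumber\\
&-\tfrac12\|x^{k+1}-y^{k+1}\|^2+\tfrac{\lambda_kL}2\|x^{k+1}-z^{k+1}\|^2.\label{basic}
\end{align}
For a fixed $p$ we use the notation
\[
\delta_k\triangleq\tfrac12\|\Delta_k\|^2,\qquad
\varphi_k\triangleq\tfrac12\|x^k-p\|^2,\qquad
\theta_k\triangleq\varphi_k-\varphi_{k-1}=\langle x^k-p,\Delta_k\rangle-\delta_k.
\]
Expanding (\ref{yup}) yields
\begin{equation}\label{expand}
\tfrac12\|y^{k+1}-p\|^2=\varphi_k+\beta_k\theta_k+\beta_k(1+\beta_k)\delta_k.
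\end{equation}

\begin{lemma}\label{lem:basic}
Suppose Assumption \ref{as:prob} holds, $\lambda_k=\lambda\le1/L$ and $\alpha_k=\beta_k\in[0,1]$. Let $p\in\dom F$, and define $\calE_k\triangleq\lambda F(x^k)+\delta_k$ and $e_k\triangleq\calE_k-\lambda F(p)$. Then for all $k\ge1$
\begin{align}
\calE_{k+1}&\le\calE_k-(1-\alpha_k^2)\delta_k,\label{energy}\\
\theta_{k+1}&\le\alpha_k\theta_k+\alpha_k(1+\alpha_k)\delta_k+\delta_{k+1}-e_{k+1}.\label{virial}
\end{align}
\end{lemma}
\begin{proof}
The second line of (\ref{basic}) is nonpositive. Taking $p=x^k$ gives (\ref{energy}), which is trivial if $F(x^k)=\infty$. Inserting (\ref{expand}) gives (\ref{virial}).
\end{proof}

\subsection{Properties of GIPSA}
The parameter conditions of Johnstone and Moulin are as follows. The stepsizes are positive and nondecreasing, and there are $\epsilon_0>0$, $\gamma_0\in(0,2)$ and $\overline\beta<1$ such that for all $k$
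\begin{equation}\label{jm}
\begin{gathered}
0\le\alpha_k\le1,\qquad0\le\beta_k\le\overline\beta,\qquad\lambda_kL\alpha_k\le\beta_k,\qquad\lambda_kL\le2-\gamma_0,\\
2-\lambda_kL(1-\alpha_k)-\beta_k-\beta_{k+1}\ge\epsilon_0.
\end{gathered}
\end{equation}

\begin{lemma}[{\cite[Thm.~1 and its proof]{JM}}]\label{lem:jm}
Suppose Assumption \ref{as:prob} and these conditions hold, and $X^*\neq\emptyset$. Then $x^k$ converges weakly to a minimizer, and $G_k\triangleq F(x^k)+\frac{\beta_k}{2\lambda_k}\|\Delta_k\|^2$ satisfies
\[
G_{k+1}\le G_k-\frac{\epsilon_0L}4\|\Delta_{k+1}\|^2.
\]
\end{lemma}

\section{Main Results}\label{sec:main}
\subsection{Finite Length of I-FBS and FISTA-CD}
\begin{theorem}\label{thm:main}
For Prob.~(\ref{prob:1}) with $\calH=\R^n$, suppose Assumptions \ref{as:prob} and \ref{as:par} hold. Then the iterates of (\ref{yup})--(\ref{xup}) have the following properties.
\begin{enumerate}[(i)]
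\item If $\alpha_1=0$, then for every $N\ge2$
\[
\sum_{k=2}^N\|\Delta_k\|\le\frac{C_n}{1-3c}\,\|x^N-x^1\|.
\]
\item If $\alpha_1=0$ and $X^*\ne\emptyset$, then
\[
\sum_{k=2}^\infty\|\Delta_k\|\le\frac{C_n}{1-3c}\,d(x^1,X^*).
\]
\item If $X^*\ne\emptyset$, then the length is finite, and for every $i\ge1$
\[
\sum_{k=i}^\infty\|\Delta_k\|\le\frac{C_n}{1-3c}\Big(d(x^i,X^*)+\tau_i\|\Delta_i\|+\tau_i\sqrt{\lambda(F(x^i)-F^*)}\Big).
\]
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Sec.~\ref{sec:pfmain}.

\medskip
Statement (i) needs neither a minimizer nor a lower bound on $F$. For FISTA-CD, restarted or not, the factor in all three statements is $C_n(a+1)/(a-2)$.

The restriction to finite dimensions cannot be removed. Finite length implies norm convergence, and this fails in $\ell_2$ already for alternating projections \cite{Hun}, which are a special case of FBS. For the failure of norm convergence of FISTA, see \cite{weak}.

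Since the constant does not depend on the stepsize, the theorem passes to continuous time.

\begin{corollary}\label{cor:ode}
Let $f:\R^n\to\R$ be convex with a Lipschitz gradient and a nonempty set $X^*$ of minimizers. Let $\gamma:[t_0,\infty)\to(0,\infty)$ be $C^1$ with $(1/\gamma)'\le c$, where $0\le c<1/3$. Then every solution of $\ddot X+\gamma\dot X+\nabla f(X)=0$ satisfies
\[
\int_{t_0}^\infty\|\dot X\|\,dt\le\frac{C_n}{1-3c}\bigg(d(X(t_0),X^*)+\frac{\|\dot X(t_0)\|+\sqrt{f(X(t_0))-\min f}}{\gamma(t_0)}\bigg).
\]
This includes $\gamma(t)=r/t$ with $r>3$ and $t_0>0$.
\end{corollary}
\begin{proof}
Fix $T>t_0$ and a small $\eta>0$. Run I-FBS with $g=0$, $\lambda=\eta^2$, $x^1=X(t_0)$ and $\Delta_1=\eta\dot X(t_0)$. Take $\alpha_k=1-\eta\gamma(t_0+(k-1)\eta)$ up to time $T$, and keep $\alpha_k$ constant afterwards. Assumption \ref{as:par} holds, and Theorem \ref{thm:main}(iii) with $i=1$ bounds the length by the stated quantity.

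The pairs $(x^k,\Delta_k/\eta)$ follow a consistent one-step discretization of the equation, with a Lipschitz increment function. They therefore converge to $(X,\dot X)$ uniformly on $[t_0,T]$ as $\eta\to0$. Hence the same quantity bounds $\int_{t_0}^T\|\dot X\|\,dt$ for every $T$.
\end{proof}

\subsection{Infinite Length at the Threshold}
Let $\calF$ be the set of differentiable convex functions $f:\R\to\R$ such that $f(0)=0$, $f'$ is $L$-Lipschitz, and $f'(x)=Lx/2$ for $|x|\ge1$. With the distance $\sup_x|f_1'(x)-f_2'(x)|$ it is a complete metric space. All of its members are coercive.

\begin{theorem}\label{thm:sharp}
Let $\calH=\R$, $g=0$ and $\lambda_k=\lambda\in(0,1/L]$.
\begin{enumerate}[(i)]
\item Fix $x^0,x^1\in\R$ and a sequence $\alpha_k=\beta_k\in[0,1]$ with $\limsup_kk(1-\alpha_k)\le3$. Then $\sum_k|\Delta_k|=\infty$ for all $f$ in a dense $G_\delta$ subset of $\calF$.
\item There is an absolute constant $c_0>0$ with the following property. For every $a>2$ there is an $f$ satisfying Assumption \ref{as:prob}, with $X^*=\{0\}$, on which FISTA-CD started at $x^1=1$ has length at least $c_0(a+1)/(a-2)$.
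\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Sec.~\ref{sec:pfsharp}.

\medskip
Both the choice $\alpha_k=(k-1)/(k+2)$ and the original choice of \cite{Nes,BT} satisfy $k(1-\alpha_k)\to3$. These methods converge \cite{JR,BFN}, but by (i) they may do so along a path of infinite length. By (ii), the dependence on $a$ in Theorem \ref{thm:main}(ii) has the right order in every fixed dimension.

\begin{corollary}\label{cor:iff}
Fix $\lambda\in(0,1/L]$ and a sequence $\alpha_k\in[0,1)$ such that $\tau_{k+1}-\tau_k$ has a limit $c_\infty\in[0,\infty]$. The following are equivalent.
\begin{enumerate}[(i)]
\item I-FBS has finite length, from every starting pair, on every finite-dimensional problem that satisfies Assumption \ref{as:prob} and has a minimizer.
\item $c_\infty<1/3$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $c_\infty<1/3$, discard finitely many iterations and apply Theorem \ref{thm:main}(iii). Otherwise $k(1-\alpha_k)=k/\tau_k\to1/c_\infty\le3$, and Theorem \ref{thm:sharp}(i) applies.
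\end{proof}

\subsection{Finite Length of GIPSA}
When $\beta_k$ stays away from one, the two inertia parameters may differ and fluctuate, and the stepsize may exceed $1/L$.

\begin{theorem}\label{thm:gipsa}
For Prob.~(\ref{prob:1}) with $\calH=\R^n$, suppose Assumption \ref{as:prob} holds and $X^*\ne\emptyset$. If $\{\lambda_k\}$ is positive and nondecreasing and (\ref{jm}) holds, then $\sum_k\|\Delta_k\|<\infty$.
\end{theorem}
\noindent\emph{Proof.} See Sec.~\ref{sec:pfgipsa}.

\subsection{A Dimension-Free Bound for $\ell_1$-Regularized Problems}
For Prob.~(\ref{prob:sparse}), the gradient of $f$ takes the same value $h^*$ at every minimizer, and $|h_i^*|\le\rho$ for all $i$; see \cite{HYZ,JM}. Define the active set and its margin by
\[
E\triangleq\{i:|h_i^*|=\rho\},\qquad\omega\triangleq\rho-\sup_{i\notin E}|h_i^*|,
\]
where an empty supremum is $0$. Since $h^*$ is square summable, $E$ is finite and $\omega>0$. Identification of $E$ is proved for FBS in \cite{HYZ,GRV}, and for I-FBS and FISTA-CD on $\R^n$ in \cite{JM}.

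\begin{theorem}\label{thm:l1}
For Prob.~(\ref{prob:sparse}) on $\R^n$ or $\ell_2$, suppose Assumption \ref{as:prob} holds and $X^*\ne\emptyset$. Let $R=d(x^1,X^*)$. Then FISTA-CD satisfies
\[
\sum_{k\ge1}\|\Delta_k\|\le C(a)\,R\,\bigg(C_{|E|+1}+\sqrt{\log\Big(2+\frac R{\lambda\omega}\Big)}\bigg),
\]
where $C(a)$ depends only on $a$. In particular the iterates converge in norm.
\end{theorem}
\noindent\emph{Proof.} See Sec.~\ref{sec:l1}.

\subsection{Almost Self-Contracted Sequences}
All of our upper bounds come from the next proposition, which involves no objective function.

\begin{proposition}\label{prop:geo}
Let $x^k\in\R^n$, $s_k\ge0$ and $w_k\ge0$ be given for $i_0\le k\le N$. Suppose there are $B_1,B_2\ge1$ such that, whenever $i_0\le i\le j\le l\le N$,
\begin{align}
\|x^j-x^l\|&\le\|x^i-x^l\|+s_i,\tag{P1}\label{P1}\\
s_j&\le B_1\big(\|x^j-x^i\|+s_i\big),\tag{P2}\label{P2}\\
\sum_{k=i}^jw_ks_k^2&\le B_2\big(\|x^j-x^i\|+s_i\big)^2.\tag{P3}\label{P3}
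\end{align}
Then, with $K=4(n+1)$,
\[
\sum_{k=i_0}^Nw_ks_k\le28\,B_1B_2\,(K+1)^2\big(3\sqrt K\big)^{n+1}\big(\|x^N-x^{i_0}\|+s_{i_0}\big).
\]
\end{proposition}
\noindent\emph{Proof.} See Sec.~\ref{sec:geo}.

\section{Proof of Proposition \ref{prop:geo}}\label{sec:geo}
Let $R=\|x^N-x^{i_0}\|+s_{i_0}$. We cut the sequence into stages that begin at $i_0<i_1<\cdots$. Given $i_m$, let $i_{m+1}$ be the first index $j\in(i_m,N]$ such that
\[
s_j<\tfrac12s_{i_m}\qquad\text{or}\qquad\|x^j-x^{i_m}\|>Ks_{i_m}.
\]
Stage $m$ consists of the indices $i_m\le k<i_{m+1}$. If there is no such $j$, the stage runs up to $N$ and is the last one. If the second inequality holds at $j=i_{m+1}$, we call stage $m$ an \emph{exit stage} and put $D_m=\|x^{i_{m+1}}-x^{i_m}\|$. For all other stages we put $D_m=0$.

\subsubsection*{Reduction to the exit stages}
Throughout stage $m$ we have $s_k\ge s_{i_m}/2$ and $\|x^k-x^{i_m}\|\le Ks_{i_m}$. If $s_{i_m}>0$, then (\ref{P3}) gives
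\[
\sum_{k\in\text{stage }m}w_ks_k\le\frac2{s_{i_m}}\sum_{k\in\text{stage }m}w_ks_k^2\le2B_2(K+1)^2s_{i_m}.
\]
If $s_{i_m}=0$, then (\ref{P2}) shows that $s_k=0$ throughout the stage, so the final bound still holds.

After an exit stage, (\ref{P2}) gives $s_{i_{m+1}}\le2B_1D_m$. So in every case $s_{i_{m+1}}\le\frac12s_{i_m}+2B_1D_m$. Summing this recursion, we obtain
\begin{equation}\label{reduce}
\sum_{k=i_0}^Nw_ks_k\le2B_2(K+1)^2\Big(2s_{i_0}+4B_1\sum_mD_m\Big).
\end{equation}

\subsubsection*{The trajectory after an exit}
Consider an exit stage, and write $i=i_m$, $j=i_{m+1}$, $s=s_i$ and $D=D_m>Ks$. For $j\le l\le N$ let $u_l=x^l-x^i$. By (\ref{P1}),
\[
D\le\|u_l\|+\|x^j-x^l\|\le2\|u_l\|+s,
\]
so $\|u_l\|\ge D/3>Ks/3\ge s$. For $j\le l\le l'\le N$, property (\ref{P1}) reads $\|u_l-u_{l'}\|\le\|u_{l'}\|+s$. Squaring and using $\|u_l\|\ge s$, we get $\langle u_l,u_{l'}\rangle\ge-s\|u_{l'}\|$. The unit vectors $\hat u_l=u_l/\|u_l\|$ therefore have pairwise inner products at least $-3/K$.

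Let $v$ be the point of least norm in their convex hull. By Carath\'eodory's theorem, $v$ is a convex combination of at most $n+1$ of them, with weights $\mu_q$ say. Hence
\[
\|v\|^2\ge\sum_q\mu_q^2-\frac3K\ge\frac1{n+1}-\frac3K=\frac1K.
\]
By minimality of $v$, the unit vector $\xi_m=v/\|v\|$ satisfies $\langle\xi_m,\hat u_l\rangle\ge\|v\|\ge K^{-1/2}$ for all $l\ge j$. Consequently
\begin{equation}\label{cone}
\langle\xi,x^l-x^i\rangle\ge\frac D{6\sqrt K}\qquad\text{if } j\le l\le N\text{ and }\|\xi-\xi_m\|\le\frac1{2\sqrt K}.
\end{equation}

\subsubsection*{The mean width argument}
For $\xi\in\R^n$ let $M_k(\xi)=\min_{k\le l\le N}\langle\xi,x^l\rangle$, which is nondecreasing in $k$. Let $\overline M_k$ be its average over the ball $\|\xi\|\le3/2$.

The ball of vectors $\xi$ in (\ref{cone}) occupies a fraction $(3\sqrt K)^{-n}$ of this ball, and on it $M_j(\xi)-M_i(\xi)\ge D/(6\sqrt K)$. Thus every exit stage satisfies
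\[
\overline M_{i_{m+1}}-\overline M_{i_m}\ge\frac{D_m}{2(3\sqrt K)^{n+1}}.
\]
On the other hand, (\ref{P1}) gives $\|x^l-x^N\|\le R$ for all $l$, so $\overline M_N-\overline M_{i_0}\le\frac32R$. Therefore $\sum_mD_m\le3(3\sqrt K)^{n+1}R$. Inserting this in (\ref{reduce}) completes the proof.\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
Replacing $(f,g)$ by $(\lambda f,\lambda g)$, we may assume that $\lambda=1$. Put
\[
\epsilon\triangleq1-3c\in(0,1],\qquad\kappa\triangleq\tfrac32+\epsilon\le\tfrac52.
\]
Then $2c\kappa=3c+2c\epsilon\le1$.

In what follows, $i$ is an index with $F(x^i)<\infty$, as is the case for every $i\ge2$. For $k\ge i$, define the \emph{scale} $\sigma_k$ to be the least $\sigma\ge0$ such that
\begin{equation}\label{scale}
\tau_k^2\big(\calE_k-F(p)\big)\le\sigma\big(\sigma+\|p-x^k\|\big)\qquad\text{for all }p\in\dom F.
\end{equation}
It is finite because $F$ has a continuous affine minorant. Taking $p=x^k$ shows that
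\begin{equation}\label{speed}
\tau_k\|\Delta_k\|\le\sqrt2\,\sigma_k.
\end{equation}
For $j\ge i$ we write $D_{ij}\triangleq\|x^j-x^i\|+6\sigma_i$.

The next four lemmas verify the hypotheses of Proposition \ref{prop:geo}. They hold in any Hilbert space. The first is a Lyapunov inequality in which the comparison point need only lie below the \emph{final} energy level.

\begin{lemma}\label{lem:lyap}
Let $j\ge i$. Choose $t_j\in[1,\tau_j]$ and define $t_k=1+\alpha_kt_{k+1}$ for $k=j-1,\dots,i$. Let $F(p)\le\calE_j$, and put
\[
W_k\triangleq\varphi_k+(t_k-1)\theta_k-t_k\delta_k+\kappa\tau_kt_ke_k.
\]
Then
\[
W_j+\epsilon\sum_{k=i}^{j-1}t_k\delta_k\le\tfrac12\big(\|x^i-p\|+6\sigma_i\big)^2.
\]
\end{lemma}
\begin{proof}
We first show that $(1-c)t_k\le\tau_k-c$ for $i\le k\le j$. This holds for $k=j$ because $t_j\le\tau_j$ and $\tau_j\ge1$. If it holds for $k+1$, then
\begin{equation}\label{tk}
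(1-c)t_{k+1}\le\tau_{k+1}-c\le\tau_k.
\end{equation}
Since $\alpha_k\tau_k=\tau_k-1$, it follows that $(1-c)t_k\le1-c+\alpha_k\tau_k=\tau_k-c$. In particular $1\le t_k\le\frac32\tau_k$.

Let $A_k=\kappa\tau_kt_k$ and $i\le k<j$. We have $\tau_kt_k=\tau_k+(\tau_k-1)t_{k+1}$. Assumption \ref{as:par} and (\ref{tk}) therefore give
\begin{equation}\label{Ak}
A_{k+1}-A_k\le\kappa\big((1+c)t_{k+1}-\tau_k\big)\le2c\kappa\,t_{k+1}\le t_{k+1}.
\end{equation}
Using $t_k-1=\alpha_kt_{k+1}$, and then (\ref{virial}) and (\ref{energy}), we find
\begin{align*}
W_{k+1}-W_k&=t_{k+1}(\theta_{k+1}-\alpha_k\theta_k-\delta_{k+1})+t_k\delta_k+A_{k+1}e_{k+1}-A_ke_k\\
&\le(A_{k+1}-A_k-t_{k+1})e_{k+1}-\big[\kappa t_k(1+\alpha_k)-(t_k-1)(1+\alpha_k)-t_k\big]\delta_k.
\end{align*}
The first term is nonpositive by (\ref{Ak}), because $e_{k+1}\ge e_j\ge0$. The square bracket equals
\[
\epsilon t_k(1+\alpha_k)+1+\alpha_k-\frac{t_k}{2\tau_k},
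\]
which is at least $\epsilon t_k$. Summing over $k$ gives $W_j+\epsilon\sum_{k=i}^{j-1}t_k\delta_k\le W_i$.

Finally let $d=\|x^i-p\|$. We have $\theta_i\le\|\Delta_i\|d$, so (\ref{scale}) and (\ref{speed}) yield
\[
W_i\le\tfrac12d^2+\tfrac32\sqrt2\,\sigma_id+\tfrac{15}4\sigma_i(\sigma_i+d)\le\tfrac12(d+6\sigma_i)^2.\qedhere
\]
\end{proof}

The two extreme choices of $t_j$ give two different conclusions.

\begin{lemma}\label{lem:two}
Let $j\ge i$.
\begin{enumerate}[(i)]
\item Let $p=x^l$ with $l\ge j$, or let $p\in X^*$. Then, with $t_k$ generated from $t_j=1$,
\[
\|x^j-p\|^2+\frac\epsilon2\sum_{k=i}^jt_k\|\Delta_k\|^2\le\big(\|x^i-p\|+6\sigma_i\big)^2.
\]
\item $\sigma_j\le2D_{ij}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $p=x^j$ or $p\in X^*$, then $e_j\ge\delta_j$. If $p=x^l$ with $l>j$, then $F(p)\le\calE_l\le\calE_{j+1}$, so $e_j\ge(1-\alpha_j^2)\delta_j$ by (\ref{energy}). In every case $\tau_je_j\ge\delta_j$. Thus Lemma \ref{lem:lyap} applies, and with $t_j=1$
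\[
W_j=\varphi_j-\delta_j+\kappa\tau_je_j\ge\varphi_j+\tfrac12\delta_j.
\]
The claim follows because $\epsilon\le1$.

(ii) Take $t_j=\tau_j$. Let $F(p)\le\calE_j$, and write $d=\|x^j-p\|$ and $D=D_{ij}$. Since $2\tau_j-1\le\tau_j^2$, Lemma \ref{lem:lyap} gives
\[
\tfrac12d^2-\tau_j\|\Delta_j\|d-\tau_j^2\delta_j+\tfrac32\tau_j^2e_j\le W_j\le\tfrac12(d+D)^2.
\]
For $p=x^j$ this says that $\tau_j^2\delta_j\le D^2$, that is, $\tau_j\|\Delta_j\|\le\sqrt2D$. For general $p$ we then obtain
\[
\tfrac32\tau_j^2e_j\le(1+\sqrt2)Dd+\tfrac32D^2.
\]
So (\ref{scale}) holds at index $j$ with $\sigma=2D$ whenever $F(p)\le\calE_j$. For all other $p$ it is trivial.
\end{proof}

Lemma \ref{lem:two}(i) controls the increments, whereas (\ref{P3}) concerns the scales. The next lemma is an averaged converse of (\ref{speed}).

\begin{lemma}\label{lem:window}
Let $m=\lfloor\tau_k\rfloor$ and suppose $k-m\ge1$. Then
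\[
\sigma_k^2\le324\,\tau_k\sum_{q=k-m}^k\|\Delta_q\|^2.
\]
\end{lemma}
\begin{proof}
Put $S^2=\tau_k\sum_{q=k-m}^k\|\Delta_q\|^2$ and $\ell=\sum_{q=k-m}^k\|\Delta_q\|$. Since $m+1\le2\tau_k$, the Cauchy--Schwarz inequality gives $\ell\le\sqrt2S$. Fix $p$ with $e_k\ge0$ and let $d=\|x^k-p\|$. The points $x^{k-m-1},\dots,x^k$ lie within $d+\ell$ of $p$. Hence for $k-m\le q\le k$
\[
|\theta_q|\le(d+\ell)\|\Delta_q\|.
\]
For the same $q$, Assumption \ref{as:par} gives $\tau_q\ge\tau_k-cm\ge\frac23\tau_k$.

Define weights $\nu_q=\min\{q-(k-m-1),\,k-q\}$ for $k-m-1\le q\le k$. They vanish at both ends and satisfy
\[
0\le\nu_q\le\tau_k,\qquad\sum_q\nu_q=\Big\lfloor\frac{(m+1)^2}4\Big\rfloor\ge\frac{\tau_k^2}5.
\]
Moreover $|\alpha_q\nu_q-\nu_{q-1}|\le1+\nu_q/\tau_q\le\frac52$ for $k-m\le q\le k$.

For $k-m\le q<k$, (\ref{energy}) and (\ref{virial}) give
\[
e_k\le e_{q+1}\le\alpha_q\theta_q-\theta_{q+1}+2\delta_q+\delta_{q+1}.
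\]
Multiply by $\nu_q$ and sum by parts:
\[
\frac{\tau_k^2}5e_k\le\sum_{q=k-m}^k(\alpha_q\nu_q-\nu_{q-1})\theta_q+\tfrac32S^2\le\tfrac52\ell(d+\ell)+\tfrac32S^2.
\]
Thus $\tau_k^2e_k\le18Sd+33S^2$, which shows that $\sigma_k\le18S$.
\end{proof}

\begin{lemma}\label{lem:diss}
For all $j\ge i$,
\[
\sum_{k=i}^j\frac{\sigma_k^2}{\tau_k}\le\frac{2640}\epsilon\,D_{ij}^2.
\]
\end{lemma}
\begin{proof}
Generate $t_q$ from $t_j=1$, so that $t_q=\sum_{k=q}^j\prod_{l=q}^{k-1}\alpha_l$. For $i\le q\le j$ let
\[
J_q=\{k:\ q\le k\le j,\ k-q\le\tau_k\},\qquad N_q=|J_q|.
\]
The map $k\mapsto k-\tau_k$ is increasing, so $J_q$ is an interval $\{q,\dots,k^*\}$. Also $N_q\le\tau_{k^*}+1\le2\tau_{k^*}$. Hence
\begin{equation}\label{Jq}
\tau_k\ge\tau_{k^*}-c(k^*-q)\ge\tfrac23\tau_{k^*}\ge N_q/3\qquad\text{for all }k\in J_q.
\end{equation}
If $N_q>3$, this implies
\[
t_q\ge\sum_{m=0}^{N_q-1}\Big(1-\frac3{N_q}\Big)^m\ge\frac{N_q}3(1-e^{-3})\ge\frac{N_q}4.
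\]
If $N_q\le3$, then $t_q\ge1\ge N_q/4$ as well.

First consider the indices $k\le j$ with $k-\lfloor\tau_k\rfloor\ge i$. Apply Lemma \ref{lem:window} to each of them. The term $\|\Delta_q\|^2$ occurs only when $k\in J_q$, so these indices contribute at most
\[
324\sum_{q=i}^jN_q\|\Delta_q\|^2\le1296\sum_{q=i}^jt_q\|\Delta_q\|^2\le\frac{2592}\epsilon D_{ij}^2.
\]
The last step is Lemma \ref{lem:two}(i) with $p=x^j$.

The remaining indices lie in $J_i$, and $\sum_{k\in J_i}1/\tau_k\le3$ by (\ref{Jq}). For $i\le k\le j$, Lemma \ref{lem:two}(i) gives $\|x^k-x^j\|\le D_{ij}$. Hence $D_{ik}\le2D_{ij}$, and $\sigma_k\le4D_{ij}$ by Lemma \ref{lem:two}(ii). These indices therefore contribute at most $48D_{ij}^2$.
\end{proof}

We now prove the theorem. Let $s_k=6\sigma_k$ and $w_k=1/\tau_k$. By Lemmas \ref{lem:two} and \ref{lem:diss}, properties (\ref{P1})--(\ref{P3}) hold with $B_1=12$ and $B_2=10^5/\epsilon$. By (\ref{speed}), $\|\Delta_k\|\le w_ks_k$. Proposition \ref{prop:geo} therefore gives an absolute constant $C$ such that
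\begin{equation}\label{master}
\sum_{k=i}^N\|\Delta_k\|\le\frac{(Cn)^{n/2}}\epsilon\big(\|x^N-x^i\|+6\sigma_i\big)\qquad\text{for all }N\ge i.
\end{equation}
This remains true in a Hilbert space whenever $x^i,\dots,x^N$ lie in a subspace of dimension at most $n$.

\subsubsection*{Proof of Theorem \ref{thm:main} statement (i)}
Here $y^2=x^1$, $\tau_2\le4/3$ and $\alpha_2\le1/4$. By (\ref{basic}),
\begin{equation}\label{first}
F(x^2)-F(p)\le\tfrac12\|x^1-p\|^2-\tfrac12\|x^2-p\|^2.
\end{equation}
Thus $\calE_2-F(p)\le\|\Delta_2\|(\|\Delta_2\|+\|x^2-p\|)$ for all $p$, and so $\sigma_2\le2\|\Delta_2\|$.

For $N\ge2$, (\ref{energy}) gives $F(x^N)\le F(x^2)+\alpha_2^2\delta_2$. Taking $p=x^N$ in (\ref{first}), we get
\[
\|x^2-x^N\|\le\|x^1-x^N\|+\tfrac14\|\Delta_2\|.
\]
By the triangle inequality, $\|\Delta_2\|\le3\|x^1-x^N\|$. Hence $\|x^N-x^2\|+6\sigma_2\le38\|x^N-x^1\|$, and (\ref{master}) with $i=2$ proves (i).

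\subsubsection*{Proof of Theorem \ref{thm:main} statement (ii)}
Let $x^*$ be the minimizer nearest to $x^1$, and let $R=\|x^1-x^*\|$. By (\ref{first}), $\|x^2-x^*\|\le R$. Therefore $\|\Delta_2\|\le2R$, and Lemma \ref{lem:two}(i) gives
\begin{equation}\label{bounded}
\sigma_2\le4R,\qquad\|x^N-x^*\|\le25R\quad\text{for all }N\ge2.
\end{equation}
Insert these bounds in (\ref{master}) with $i=2$ and let $N\to\infty$.

\subsubsection*{Proof of Theorem \ref{thm:main} statement (iii)}
We may assume $F(x^i)<\infty$. Let $x^*$ be the minimizer nearest to $x^i$. Lemma \ref{lem:two}(i) with $p=x^*$ gives $\|x^N-x^i\|\le2d(x^i,X^*)+6\sigma_i$. By (\ref{scale}),
\[
\sigma_i\le\tau_i\sqrt{\calE_i-F^*}\le\tau_i\|\Delta_i\|+\tau_i\sqrt{F(x^i)-F^*}.
\]
Now let $N\to\infty$ in (\ref{master}). The case $i=2$ shows that the length is finite.\qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:pfsharp}
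With $\psi=\lambda f'$, the iteration becomes
\begin{equation}\label{oned}
y^{k+1}=x^k+\alpha_k\Delta_k,\qquad\Delta_{k+1}=\alpha_k\Delta_k-\psi(y^{k+1}).
\end{equation}
We let the iterates come to rest on a flat part of $f$, and then cut a very shallow V-shaped groove into that part. The first lemma describes the limiting motion in the groove. We use the convention $1/0=\infty$.

\begin{lemma}\label{lem:ode}
Let $r\in[3,4]$, $A>0$ and $t_0=\sqrt A$. Let $X,V$ be locally Lipschitz on $[t_0,\infty)$ and satisfy, almost everywhere,
\[
\dot X=V,\qquad\dot V=-\gamma V-\xi,\qquad0\le\gamma(t)\le r/t,\qquad|\xi|\le1,\qquad\xi X=|X|.
\]
Suppose $H\triangleq|X|+V^2/2$ satisfies $A/2\le H(t_0)\le2A$. Then, for an absolute constant $c_1>0$,
\[
\int_{t_0}^\infty|V|\,dt\ge A\Big(\frac{c_1}{r-3}-1\Big).
\]
\end{lemma}
\begin{proof}
We have $V=0$ almost everywhere on $\{X=0\}$. So $\frac d{dt}|X|=\xi V$ and $\dot H=-\gamma V^2\ge-2\gamma H$ almost everywhere. In particular $0<H\le2A$.

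Let $u=XV/H$. Then $|u|\le|V|\le\sqrt{2H}\le2t_0$. From $\frac d{dt}(XV)=\frac32V^2-H-\gamma XV$ we obtain
\begin{equation}\label{udot}
\dot u=\frac{3V^2}{2H}-1-\gamma u\Big(1-\frac{V^2}H\Big).
\end{equation}
Since $|1-V^2/H|\le1$, it follows that
\[
\frac d{dt}\log H\ge-\frac rt\,\frac{V^2}H\ge-\frac{2r}{3t}\big(1+\dot u+\gamma|u|\big).
\]
On any interval $[t_0,T]$, integration by parts gives $\int\dot u\,dt/t\le6$, and also $\int\gamma|u|\,dt/t\le8$. Therefore $H(t)\ge\frac A2e^{-38}(t_0/t)^{2r/3}$, and so
\begin{equation}\label{lowH}
\int_{t_0}^\infty\sqrt H\,dt\ge\frac{e^{-19}A}{r-3}.
\end{equation}

Next, (\ref{udot}) and the bound $\gamma\sqrt H\le4\sqrt2$ give
\[
\frac d{dt}\big(u\sqrt H\big)=\frac{3V^2}{2\sqrt H}-\sqrt H-\gamma u\sqrt H\Big(1-\frac{V^2}{2H}\Big)\le8|V|-\sqrt H.
\]
Since $|u\sqrt H|\le3A$, integration yields $\int_{t_0}^\infty\sqrt H\,dt\le8\int_{t_0}^\infty|V|\,dt+6A$. Combine this with (\ref{lowH}).
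\end{proof}

\begin{lemma}\label{lem:groove}
Let $\alpha_k\in[0,1]$ and $\limsup_kk(1-\alpha_k)\le r$, where $r\in[3,4]$. Let $\psi_0$ be nondecreasing, $1$-Lipschitz, and zero on $[-4A,4A]$, where $A>0$. Suppose the iterates of (\ref{oned}) with $\psi=\psi_0$ have finite length and converge to $A$. For $\eta\in(0,1)$ let $\chi_\eta(x)$ be the projection of $\eta x$ onto $[-\eta^2,\eta^2]$, and set
\[
\psi_\eta(x)=\begin{cases}\max\{\psi_0(x),\chi_\eta(x)\},&x\ge0,\\ \min\{\psi_0(x),\chi_\eta(x)\},&x<0.\end{cases}
\]
Then the length $\Lambda_\eta$ of (\ref{oned}) with $\psi=\psi_\eta$ and the same starting pair satisfies
\[
\liminf_{\eta\to0}\Lambda_\eta\ge A\Big(\frac{c_1}{r-3}-1\Big).
\]
\end{lemma}
\begin{proof}
The function $\psi_\eta$ is nondecreasing and $1$-Lipschitz. It differs from $\psi_0$ by at most $\eta^2$, and it equals $\chi_\eta$ on $[-4A,4A]$. We mark the iterates for $\psi_0$ with a bar. The symbol $o(1)$ refers to $\eta\to0$.

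Fix $k_1$ such that $\bar y^k\in[0,2A]$ for all $k>k_1$. From then on $|\bar\Delta_k|$ is nonincreasing. It is also summable, so $k\bar\Delta_k\to0$.

At iteration $k_1$ the positions and increments of the two runs differ by $O(\eta^2)$. Afterwards, as long as $y^{k+1}\in[-4A,4A]$, we have $|\Delta_{k+1}-\bar\Delta_{k+1}|\le|\Delta_k-\bar\Delta_k|+\eta^2$. Hence
\[
|\Delta_k-\bar\Delta_k|\le(k+C)\eta^2,\qquad|x^k-\bar x^k|\le\tfrac12(k+C)^2\eta^2,
\]
with $C$ independent of $\eta$. For small $\eta$, these bounds keep $y^{k+1}$ in $[-4A,4A]$ up to $k_0=\lfloor\sqrt A/\eta\rfloor$, by induction on $k$. Thus
\begin{equation}\label{entry}
|x^{k_0}-A|\le A/2+o(1),\qquad|\Delta_{k_0}|/\eta\le\sqrt A+o(1).
\end{equation}

The primitive $\Psi(x)=\int_0^x\psi_\eta$ is at least $\eta^2(|x|-\eta)$ everywhere, and at most $\eta^2|x|$ on $[-4A,4A]$. Put $v_k=\Delta_k/\eta$. By (\ref{energy}), the sequence $\Psi(x^k)+\delta_k$ is nonincreasing. So (\ref{entry}) implies
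\[
|x^k|+\tfrac12v_k^2\le2A+o(1)\qquad\text{uniformly for }k\ge k_0.
\]
In particular $y^{k+1}\in[-4A,4A]$ for all $k\ge k_0$, and
\[
x^{k+1}-x^k=\eta v_{k+1},\qquad v_{k+1}-v_k=-\eta(\gamma_kv_k+\xi_k).
\]
Here $\gamma_k=(1-\alpha_k)/\eta$ lies in $[0,(r+o(1))/(k\eta)]$. The term $\xi_k=\chi_\eta(y^{k+1})/\eta^2$ lies in $[-1,1]$ and equals $\sgn(y^{k+1})$ when $|y^{k+1}|\ge\eta$.

Assign iteration $k$ to time $k\eta$. Interpolate $x^k$ and $v_k$ linearly, and extend $\gamma_k$ and $\xi_k$ as step functions. The first two functions are uniformly bounded and uniformly Lipschitz on $[t_0,\infty)$, where $t_0=\sqrt A$. The last two are uniformly bounded.

Take a sequence $\eta\to0$ along which $\Lambda_\eta$ tends to its lower limit. Along a subsequence, the first two functions converge locally uniformly to limits $X,V$, and the last two converge weak-$*$ in $L^\infty$ to limits $\gamma,\xi$. Passing to the limit in the summed recursions gives $\dot X=V$ and $\dot V=-\gamma V-\xi$. We also have $0\le\gamma\le r/t$ and $|\xi|\le1$, with $\xi=\sgn(X)$ almost everywhere on $\{X\ne0\}$. By (\ref{entry}), $A/2\le H(t_0)\le2A$.

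Thus Lemma \ref{lem:ode} applies. Since $\Lambda_\eta\ge\sum_{k\ge k_0}\eta|v_k|$, the lower limit of $\Lambda_\eta$ is at least $\int_{t_0}^T|V|\,dt$ for every $T$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:sharp} statement (i)}
Identify $f\in\calF$ with $\psi=\lambda f'$. For an integer $M$, let $U_M\subset\calF$ be the set where the length exceeds $M$. Each iterate depends continuously on $\psi$, so $U_M$ is open. By Baire's theorem it suffices to prove that $U_M$ is dense.

Call $\psi_0\in\calF$ \emph{simple} if it is piecewise affine with finitely many pieces, all its slopes are less than $\lambda L$, and its zero set is an interval $I=[b_-,b_+]$ with $b_-<b_+$.

We will use the following operation twice. Suppose a function is affine on $[b,b']$, with slope in $(0,\lambda L)$, and vanishes at $b$. Replace it there by the continuous function that vanishes on a short initial segment, is affine on the rest, and has the same value at $b'$. We call this \emph{widening}. The change can be made arbitrarily small while keeping all slopes below $\lambda L$.

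Simple functions are dense. Given $\psi$, take a convex combination with a small weight on $x\mapsto\lambda Lx/2$. Interpolate the result on a fine grid of $[-1,1]$ that contains its unique zero, and then widen at that zero.

So let $\psi_0$ be simple. If its length is infinite, then $\psi_0\in U_M$. Otherwise $x^k$ and $y^k$ converge to a common limit $\bar x$, and $\bar x\in I$ because $\psi_0(y^k)=y^k-x^k\to0$.

\emph{Reduction to an interior limit.} Suppose $\bar x=b_+$; the case $\bar x=b_-$ is symmetric. For large $k$ we have $\alpha_k>0$ and $\psi_0(y^{k+1})\ge0$, so $\Delta_{k+1}\le\alpha_k\Delta_k$. Thus either $\Delta_k<0$ for all large $k$, or $\Delta_k\ge0$ for all large $k$. The map $y\mapsto y-\psi_0(y)$ is strictly increasing and fixes $b_+$. Therefore $x^k>b_+$ if and only if $y^k>b_+$.

In the first case $x^k$ decreases to $b_+$. Let $\mu>0$ be the slope of $\psi_0$ just to the right of $b_+$. For large $k$,
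\[
\psi_0(y^{k+1})\ge\mu(x^{k+1}-b_+)\ge\mu|\Delta_{k+2}|\ge\mu\alpha_{k+1}\alpha_k|\Delta_k|.
\]
Hence $|\Delta_{k+1}|\ge\alpha_k(1+\mu\alpha_{k+1})|\Delta_k|\ge|\Delta_k|>0$ for large $k$, because $\alpha_k\to1$. This contradicts $\Delta_k\to0$.

In the second case $x^k\le b_+$, and so $y^k\in I$, for all large $k$. Only finitely many $y^k$ exceed $b_+$. We can therefore widen $\psi_0$ on an interval $[b_+,b']$ whose interior contains none of them. The iterates do not change, and $\bar x$ is now interior to the zero set.

\emph{Cutting the groove.} Choose $A>0$ such that $\psi_0$ vanishes within distance $5A$ of $\bar x$. Apply Lemma \ref{lem:groove} with $r=3$, after moving the origin to $\bar x-A$. The function $\psi_\eta$ agrees with $\psi_0$ wherever $|\psi_0|\ge\eta^2$, and its Lipschitz constant is at most $\max\{\lambda L,\eta\}$. So in the original coordinates $\psi_\eta\in\calF$ for small $\eta$, and $\psi_\eta\to\psi_0$. The lemma gives $\Lambda_\eta\to\infty$. Hence $U_M$ is dense.

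\subsubsection*{Proof of Theorem \ref{thm:sharp} statement (ii)}
Take $\psi_0=0$ and $x^0=x^1=A=1$, and let $\lambda f'=\psi_\eta=\chi_\eta$ with $\eta\le\lambda L$. Then $f$ is a Huber function with $X^*=\{0\}$. FISTA-CD converges to $0$ \cite{CD}, so its length is at least $1$. This settles the case $a\ge3$.

For $2<a<3$, apply Lemma \ref{lem:groove} with $r=a+1$. For small $\eta$ the length is at least
\[
\max\Big\{1,\ \frac{c_1}{a-2}-2\Big\}\ge\frac{c_1}{3(a-2)}.
\]
Since $a+1<4$, the claim follows.\qed

\section{Proof of Theorem \ref{thm:gipsa}}\label{sec:pfgipsa}
In this section $C$ denotes constants that depend only on $L$, $\lambda_1$, $\overline\beta$ and $\epsilon_0$. For $k\ge2$ put $s_k=\|\Delta_k\|+\|\Delta_{k-1}\|$. The vector
\[
(y^k-x^k)/\lambda_{k-1}+\nabla f(x^k)-\nabla f(z^k)
\]
belongs to $\partial F(x^k)$ and has norm at most $Cs_k$. For $2\le i\le j$, convexity therefore gives
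\[
G_i-G_j\le G_i-F(x^j)\le Cs_i\big(s_i+\|x^j-x^i\|\big).
\]
Together with Lemma \ref{lem:jm}, this yields
\begin{equation}\label{gsum}
\sum_{k=i}^js_k^2\le Cs_i\big(s_i+\|x^j-x^i\|\big).
\end{equation}
So (\ref{P2}) and (\ref{P3}) hold with $w_k=1$.

Now let $p=x^l$ with $l\ge j$, and let $i\le k<j$. Then $F(p)\le G_l\le G_{k+1}\le F(x^{k+1})+Cs_{k+1}^2$. By (\ref{basic}) and (\ref{expand}),
\[
[\theta_{k+1}]_+\le\overline\beta\,[\theta_k]_++Cs_{k+1}^2.
\]
Sum over $k$, and use (\ref{gsum}) and $[\theta_i]_+\le s_i\|x^i-p\|$. We obtain
\[
\|x^j-p\|^2-\|x^i-p\|^2\le Cs_i\big(s_i+\|x^i-p\|+\|x^j-p\|\big).
\]
If $\|x^i-p\|+\|x^j-p\|>s_i$, division by this sum gives $\|x^j-p\|\le\|x^i-p\|+2Cs_i$. Otherwise $\|x^j-p\|\le s_i$.

After multiplying all the $s_k$ by a suitable constant, (\ref{P1})--(\ref{P3}) therefore hold. Proposition \ref{prop:geo} bounds $\sum_{k=2}^Ns_k$ by a fixed multiple of $s_2+\|x^N-x^2\|$. By Lemma \ref{lem:jm} the iterates are bounded, so the length is finite.\qed

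\section{Proof of Theorem \ref{thm:l1}}\label{sec:l1}
As in Sec.~\ref{sec:pfmain} we rescale to $\lambda=1$. Then $L\le1$, and the margin becomes $\omega'=\lambda\omega$. Here $C$ denotes constants that depend only on $a$. Let $x^*$ be the minimizer nearest to $x^1$.

By (\ref{bounded}) and Lemma \ref{lem:two}(ii), we have $\|x^k-x^*\|\le CR$ and $\sigma_k\le CR$ for all $k\ge2$. Hence (\ref{speed}) and (\ref{scale}) give
\[
\|y^k-x^k\|\le\|\Delta_k\|+\|\Delta_{k-1}\|\le\frac{CR}k,\qquad F(x^k)-F^*\le\frac{CR^2}{k^2}.
\]
Since $f$ is convex with a $1$-Lipschitz gradient and $-h^*\in\partial g(x^*)$,
\[
\tfrac12\|\nabla f(x^k)-h^*\|^2\le f(x^k)-f(x^*)-\langle h^*,x^k-x^*\rangle\le F(x^k)-F^*.
\]
So the subgradient $\zeta^k=y^k-x^k-\nabla f(y^k)\in\partial g(x^k)$ satisfies $\|\zeta^k+h^*\|\le CR/k$.

Choose an integer $k_0$ with $2\le k_0\le2+CR/\omega'$ such that this norm is less than $\omega'$ for all $k\ge k_0$. For such $k$ and every $i\notin E$, the entry $|\zeta_i^k|$ is strictly below the regularization weight, which forces $x_i^k=0$. From iteration $k_0$ on, the iterates thus lie in a subspace of dimension $|E|$, and (\ref{master}) gives
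\[
\sum_{k\ge k_0}\|\Delta_k\|\le C\,C_{|E|+1}\,R.
\]
For the earlier iterations, (\ref{speed}), the Cauchy--Schwarz inequality and Lemma \ref{lem:diss} give
\[
\sum_{k=2}^{k_0}\|\Delta_k\|\le\sqrt2\,\bigg(\sum_{k=2}^{k_0}\frac1{\tau_k}\bigg)^{1/2}\bigg(\sum_{k=2}^{k_0}\frac{\sigma_k^2}{\tau_k}\bigg)^{1/2}\le CR\sqrt{\log k_0}.
\]
Since $\Delta_1=0$, adding the two bounds proves the theorem.\qed

\end{document}
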